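# SHARP ERROR FLOORS FOR DATA ORDERING IN FINITE-SUM MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In finite-sum multi-objective optimization, the objectives can share one sample order, be ordered separately, or be ordered jointly. We ask how close to Pareto stationarity each approach can bring the multi-gradient descent algorithm (MGDA), and determine all three worst-case errors up to absolute constants. For $M$ objectives in dimension $d$, batch size $B$ and noise level $\sigma$, the best joint ordering leaves an error of order
$$\frac{\sigma}{B}\Big(1+\frac{\sqrt{\min\{d,MB\}}}{M}\Big).$$
Random reshuffling leaves $\Omega(\sigma/\sqrt B)$, and separate ordering can be a factor $M$ worse than joint ordering. The upper bound uses the fact that MGDA needs only one accurate vector and one accurate scalar per objective. The matching lower bound holds at every iterate, even for orders chosen with full knowledge of the problem. An online balancing method attains the joint bound within a factor $O(\sqrt{\log M})$ without extra gradient evaluations.

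## 1 INTRODUCTION

Training one model on several tasks leads to the problem
$$\min_{w\in\mathbb R^d}\ [\mathcal L_1(w),\dots,\mathcal L_M(w)],\qquad \mathcal L_m(w)=\frac1N\sum_{i=1}^N\ell_{m,i}(w).\tag{1}$$
A standard solver is MGDA (Désidéri, 2012), which steps along the shortest convex combination of the objective gradients. In practice these gradients come from mini-batches, which are read off an ordering of the data.

Yang & Kwok (2025) distinguish three ways to order the data in (1): one shared order, a separate order for each objective, and orders chosen jointly. They argue for the third and implement it by gradient balancing, in a method called JoGBa. As in the single-objective literature, they compare orderings by speed of convergence.

With several objectives, however, the order also affects the final accuracy. At a fixed parameter, the SGD directions of an epoch have the same sum under every order. The MGDA direction is nonlinear, so its sum depends on which samples share a batch and on which batches of different objectives meet in a step. This effect persists as the step size tends to zero. We therefore ask: *what is the smallest error that each kind of ordering can guarantee?*

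This paper makes three contributions.

- We determine the error floors of shared, separate and joint ordering up to absolute constants, for all $M,d\ge2$, every batch size, and any number $K\ge2$ of batches per epoch.
- We construct a non-stationary region that MGDA cannot leave under any ordering. With one sample per objective per step, no ordering improves the worst-case error $\Theta(\sigma)$.
- We give an online method that nearly attains the joint floor.

## 2 RELATED WORKS

### 2.1 Permutation-based SGD and Vector Balancing

GraB (Lu et al., 2022) signs the gradients of one epoch and turns the signs into the next order, following Harvey & Samadi (2014). CD-GraB (Cooper et al., 2023) signs differences of paired gradients and coordinates the orders of several workers. Rearranging several sequences so that their combined sums are small is the subject of the colorful Steinitz lemma (Oertel et al., 2024; Bárány, 2024). These works control sums of vectors and do not treat a nonlinear update.

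Our upper bounds borrow the ideas of pairing and reordering by signs. They also use classical discrepancy tools: bitwise rounding (Lovász et al., 1986), recursive partitioning (Doerr & Srivastav, 2003), and partial coloring (Spencer, 1985; Reis & Rothvoss, 2023).

### 2.2 Gradient-based Multi-objective Optimization

Stochastic MGDA is biased (Liu & Vicente, 2021) and can fail to converge under random sampling (Zhou et al., 2022; Fernando et al., 2023). Those examples do not show what well-chosen batches can achieve. Momentum and double sampling restore convergence by changing the update (Fernando et al., 2023; Chen et al., 2024). We keep the update and change only the order.

The closest result is due to Chen (2026). For sampling with replacement under a variance bound, it gives a floor of $O(\sigma\sqrt{M/B})$. Its proof combines the common-descent inequality with the Lipschitz continuity of the stationarity measure, and pays for the error of the whole gradient matrix. Our Lemma B.1 refines that argument so that it pays only for the quantity (4) below.

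Yang & Kwok (2025, Theorems 3.6 and 3.9) state bounds that tend to zero with one sample per objective per step. Our lower bound shows that these statements cannot hold for MGDA as written. Their first proof uses growing batches. The second, in their Lemma C.1, replaces the sample-dependent weights by a fixed weight vector. Nevertheless, the factor $M$ that they propose between separate and joint ordering does appear in the error floor, when $M^2\le d\le B$.

## 3 PROPOSED METHOD

### 3.1 Three Classes of Sample Orderings

Let $N=KB$, with $M,d,K\ge2$ and $B\ge1$. In epoch $t$, objective $m$ has an order $\pi^m_t$, which is cut into batches $S^m_{t,0},\dots,S^m_{t,K-1}$ of size $B$. MGDA performs
$$w_{t,k+1}=w_{t,k}-\alpha p_{t,k},\qquad p_{t,k}=\text{the shortest vector in }\operatorname{conv}\Big\{\frac1B\sum_{i\in S^m_{t,k}}\nabla\ell_{m,i}(w_{t,k})\Big\}_{m=1}^M.\tag{2}$$
We write $w_t=w_{t,0}$ and set $w_{t+1}=w_{t,K}$. Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants.

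**Definition 3.1 (Ordering rules).** A *joint* rule chooses the orders in any way. A *shared* rule is one with $\pi^1_t=\dots=\pi^M_t$. A *separate* rule computes $\pi^m_t$ from the losses $(\ell_{m,i})_i$, the past iterates and a random seed, using the same map and the same seed for every $m$.

Algorithms 1, 4 and 3 of Yang & Kwok (2025), started from a common order, are respectively joint, shared and separate.

### 3.2 Sample Ordering by Balanced Halving

We measure Pareto stationarity by
$$R(w)=\min\big\{\|g\|:g\in\operatorname{conv}\{\nabla\mathcal L_m(w)\}_{m=1}^M\big\}.$$
Let $u(w)$ be the minimizing vector scaled to unit length, or $0$ if $R(w)=0$. The shortest vector $p$ of a convex set satisfies $\langle p,g\rangle\ge\|p\|^2$ for every $g$ in the set. Hence
$$R(w)=\min_m\langle u(w),\nabla\mathcal L_m(w)\rangle.\tag{3}$$

Denote the batch errors by
$$e^m_{t,k}(w)=\frac1B\sum_{i\in S^m_{t,k}}\nabla\ell_{m,i}(w)-\nabla\mathcal L_m(w).$$
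It is not necessary to make each of them small. For $e=(e^1,\dots,e^M)$, it suffices to control the seminorm
$$\mathcal E(e;u)=\Big\|\frac1M\sum_m e^m\Big\|+\max_m|\langle u,e^m\rangle|.\tag{4}$$
If the first term is small, every long step decreases the average loss. If the second is small for $u=u(w)$, then by (3) a short step implies that $w$ is nearly stationary. Errors of different objectives can cancel in the first term, and the second involves only one scalar per objective.

Algorithm 1 controls both terms without knowing $u$. Call a random vector $Y$ *$s$-subgaussian* if $\mathbb E\exp\langle v,Y\rangle\le\exp(s^2\|v\|^2/2)$ for all $v$. Given vectors of norm at most $s$, the Gram–Schmidt walk finds, in polynomial time, random signs whose signed sum is $Cs$-subgaussian (Bansal et al., 2019).

> **Algorithm 1: MGDA with balanced halving** ($B$ even, arbitrary initial orders).
>
> In each epoch $t$, for $k=0,\dots,K-1$:
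>
> 1. Compute the sample gradients at $w_{t,k}$ and perform the update (2).
> 2. Split each $S^m_{t,k}$ into consecutive pairs. For a pair with gradient difference $\delta$, form a vector with blocks $0,\dots,M$, having $\delta$ in blocks $0$ and $m$ and zeros elsewhere.
> 3. Sign these $MB/2$ vectors by the Gram–Schmidt walk. The first sample of a pair receives the sign of the pair, and the second receives the opposite sign. This splits $S^m_{t,k}$ into halves $H^{m,+}_k$ and $H^{m,-}_k$.
>
> At the end of the epoch, set $\pi^m_{t+1}=(H^{m,+}_0,\dots,H^{m,+}_{K-1},H^{m,-}_0,\dots,H^{m,-}_{K-1})$.

The method uses the per-sample gradients of the current step and stores no gradients between steps.

### 3.3 Theoretical Analysis

**Assumption 3.2.** Each $\nabla\ell_{m,i}$ is $L$-Lipschitz, each $\mathcal L_m$ is bounded below, and $\|\nabla\ell_{m,i}(w)-\nabla\mathcal L_m(w)\|\le\sigma$ for all $m,i,w$.

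An *instance* consists of such losses and a starting point $w_0$. Put
$$\bar{\mathcal L}=\frac1M\sum_m\mathcal L_m,\qquad \Delta=\bar{\mathcal L}(w_0)-\inf\bar{\mathcal L},\qquad \mathcal R_T=\frac1T\sum_{t<T}\mathbb E\,R(w_t)^2.$$

**Definition 3.3 (Error floor).** The floor of a rule is the supremum over instances of $\limsup_{\alpha\to0}\limsup_{T\to\infty}\mathcal R_T^{1/2}$. The floor of a class is the infimum over its rules.

We begin with the usual baseline.

**Theorem 3.4 (Random reshuffling).** *Draw a fresh uniform shared order in every epoch, and let $\alpha\le1/(16LK)$. Every instance satisfies*
$$\mathcal R_T\le C\Big(\frac{\Delta}{\alpha KT}+\frac{\sigma^2\log M}{B}\Big).$$
*Some instance satisfies $\mathcal R_T\ge c\sigma^2/B$ for all such $\alpha$ and all $T$.*

Appendix B.1 gives the proof. For the three classes, define
$$\varepsilon_{\rm joint}=\frac\sigma B\Big(1+\frac{\sqrt{\min\{d,MB\}}}{M}\Big),\qquad \varepsilon_{\rm sep}=\frac\sigma B\sqrt{\min\{d,B\}},\qquad \varepsilon_{\rm shared}=\varepsilon_{\rm sep}+\frac\sigma B\Psi,$$
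where
$$\Psi=\min\Big\{B,\sqrt{\min\{M,B\}\log(2+M/B)}\Big\}.$$
For $M\le B$, the quantity $\Psi$ has order $\sqrt M$. In the next two theorems, $\varepsilon$ is the value belonging to the class in question.

**Theorem 3.5 (Upper bounds).** *Each class contains a deterministic rule such that, for every instance and every $\alpha\le1/(16LK)$,*
$$\mathcal R_T\le C\Big(\frac{\Delta}{\alpha KT}+\varepsilon^2\Big).$$

**Theorem 3.6 (Lower bounds).** *For each class there is an instance, with $\sigma$-Lipschitz sample losses, on which every rule of the class satisfies*
$$R(w_{t,k})\ge c\,\varepsilon\qquad\text{for all }t,k.$$
*This holds for every realization and every sequence of step sizes in $[0,1/L]$.*

These are proved in Appendices B.2 and B.3. Together they show that the three floors are $\Theta(\varepsilon_{\rm joint})$, $\Theta(\varepsilon_{\rm sep})$ and $\Theta(\varepsilon_{\rm shared})$.

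The rules of Theorem 3.5 inspect all sample gradients at the start of each epoch. Algorithm 1 avoids this extra pass.

**Theorem 3.7 (Online ordering).** *Let $J=\lceil\log_2N\rceil$ and $\alpha\le1/(16LK(J+1)^2)$. On every instance, Algorithm 1 satisfies*
$$\mathcal R_T\le C\Big(\frac{\Delta}{\alpha KT}+\frac{\sigma^2J}{T}+\varepsilon_{\rm joint}^2+\frac{\sigma^2\log M}{B^2}\Big).$$

See Appendix B.4. The floor of Algorithm 1 is thus optimal within $O(\sqrt{\log M})$, and within a constant when $\min\{d,MB\}\ge M^2\log M$.

## 4 COMPARISON OF THE ORDERING APPROACHES

Table 1 evaluates the floors in three regimes.

**Table 1:** Error floors up to absolute constants, for $M\le B$.

| Class | $d\le M$ | $M^2\le d\le B$ | $d\ge MB$ |
|---|---|---|---|
| Shared | $\sigma\sqrt M/B$ | $\sigma\sqrt d/B$ | $\sigma/\sqrt B$ |
| Separate | $\sigma\sqrt d/B$ | $\sigma\sqrt d/B$ | $\sigma/\sqrt B$ |
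| Joint | $\sigma/B$ | $\sigma\sqrt d/(MB)$ | $\sigma/\sqrt{MB}$ |

Adding objectives raises the shared floor and lowers the joint floor. For $M\ge B$, the joint floor is $\Theta(\sigma/B)$ in every dimension. This holds although there are data on which every batch gradient has error $\Omega(\varepsilon_{\rm sep})$, as (7) below shows.

The common seed in Definition 3.1 matters. Suppose that the objectives know $u(w_t)$, balance their own batches, and then shuffle those batches independently. Appendix B.2 shows that the floor is then at most
$$\frac{C\sigma}{B}\Big(1+\sqrt{\min\{d,B\}/M}\Big).\tag{5}$$
For $d\ge MB$ this already matches the joint floor. We do not prove a matching lower bound for this intermediate scheme in all regimes.

## 5 CONCLUSION

Data ordering changes the accuracy that MGDA can reach, and we have determined the best worst-case accuracy for shared, separate and joint orders. Joint ordering can reduce the error from order $B^{-1/2}$ to order $B^{-1}$, and no ordering reduces it further. The lower bounds concern the update (2) and use nonconvex losses. The floors for convex losses and for other weighting methods are not settled here, and Algorithm 1 has not been tested empirically.

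## A THE HARD INSTANCES

We construct an infinite tube on which $R$ is bounded away from zero. The objectives form two teams, which take turns being noisy along the tube. Near the wall, the noiseless team pulls inward. The noise of the other team is orthogonal to this pull, and is too large for that team to turn the step outward.

**Losses.** Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, $r=\|y\|$ and $\omega=y/r$. Fix the following smooth functions, with one-dimensional profiles independent of all parameters.

- $V(y)$ is radial and constant near $0$, has radial derivative in $[0,1]$, and equals $r$ for $r\ge1/2$. In particular $V\ge0$.
- $\psi(y)=2y_1\chi(r)+(1-\chi(r))V(y)$, where $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Thus $|\psi-V|\le6$.
- $h_1$ is nondecreasing, $h_1(s+40)=h_1(s)+40$, and $h_1'$ vanishes outside $[0,1]+40\mathbb Z$.
- $\tau_1$ is $40$-periodic, equals $s+7$ on $[-6,7]$, and vanishes outside $[-8,9]+40\mathbb Z$.
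- $h_2(s)=h_1(s-20)$ and $\tau_2(s)=\tau_1(s-20)$.

Let $C_1\ge1$ be an absolute upper bound on $|h_1'(s)|\,\|(1,\nabla\psi(y))\|$. Given $0<\nu\le1$, put $\kappa=\nu/(7C_1)$.

Team 1 consists of the odd $m$ and team 2 of the even $m$. Take *labels* $\zeta_{m,i}\in\mathbb R^{d-1}$ with $\|\zeta_{m,i}\|\le2$ and $\sum_i\zeta_{m,i}=0$. For $m$ in team $j$, define
$$\ell_{m,i}(x,y)=\kappa\big[-x+V(y)+h_j(x+\psi(y))\big]+\tau_j(x+V(y))\,\langle\zeta_{m,i},\nabla V(y)\rangle,\tag{6}$$
and start at $w_0=0$. The first summand is $\mathcal L_m$. It differs from $\kappa(V+\psi)\ge-6\kappa$ by a bounded function, so it is bounded below.

**Normalization.** The derivatives of $V$ and $\psi$ of orders one to three have operator norms bounded independently of $d$. Hence the gradients and Hessians of (6), and of its two summands, are bounded by an absolute constant $C_0\ge4$.

The losses $\frac{\sigma^2}{LC_0}\ell_{m,i}(Lw/\sigma)$ are therefore $\sigma$-Lipschitz and satisfy Assumption 3.2. MGDA on them with step size $\alpha$ corresponds to MGDA on (6) with step size $\alpha L/C_0$, and $R$ is multiplied by $\sigma/C_0$. It thus suffices to study (6) with step sizes at most $1/4$. An instance extends to higher dimensions by adding unused coordinates.

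**Labels that no batch can balance.** Let $1\le q\le B$ and $\theta=\lfloor K/2\rfloor/K\in[1/3,1/2]$. Assign each standard basis vector of $\mathbb R^q$ to $\lfloor K/2\rfloor$ samples, and assign $0$ to the remaining samples. Subtract the mean $(\theta/B)\mathbf 1$, and call the resulting vectors $\zeta_i$ the *$q$-labels*.

These satisfy $\|\zeta_i\|_1\le2$. Their mean $\bar\zeta$ over any batch lies in $(\mathbb Z^q-\theta\mathbf 1)/B$. Consequently,
$$\text{every coordinate of }\bar\zeta\text{ has absolute value at least }1/(3B).\tag{7}$$

## B PROOFS

The four lemmas used here are stated and proved in Appendix B.5.

### B.1 Proof of Theorem 3.4

*Upper bound.* Given $w_t$, each batch is a uniform sample without replacement. The first term of $\mathcal E(e_{t,k}(w_t);u(w_t))$ therefore has second moment at most $\sigma^2/B$. Each of the $M$ scalars in the second term is $\sigma/\sqrt B$-subgaussian (Hoeffding, 1963). Apply the last statement of Lemma B.1 with $\eta^2=C\sigma^2\log M/B$.

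*Lower bound.* For $B$ below an absolute constant, use Theorem 3.6. Otherwise take (6) with $d=2$ and labels $\zeta_{m,i}=\mathbf 1[i\le\theta N]-\theta$.

The number of positive labels in a batch is hypergeometric, hence log-concave, with variance at least $B/9$. A log-concave law on $\mathbb Z$ with variance $s^2$ has all atoms at most $C/s$ (Bobkov et al., 2022). Thus, for $\nu=c/\sqrt B$, each batch has $|\bar\zeta|\ge\nu$ with probability at least $3/4$.

The normalized step size satisfies $\alpha\le1/(64K)$. By Lemma B.4, an epoch moves the iterate by at most $\delta=\sqrt2\alpha\kappa K\le1/28$. Let $r_t$ be the value of $r$ at $w_t$, and let $s_t=(r_t-3/4)_+$. If $s_t>0$, then $r\ge1/2$ throughout epoch $t$, and Lemma B.4 gives
$$\mathbb E[r_{t+1}-r_t\mid w_t]\le\alpha\kappa K\Big(-\frac34\cdot\frac34+\frac{\sqrt2}4\Big)\le-\frac\delta7.$$
In all cases, $s_{t+1}^2\le s_t^2+2s_t(r_{t+1}-r_t)+\delta^2$. Since $s_0=0$, summing expectations gives $T^{-1}\sum_{t<T}\mathbb Es_t\le7\delta/2$. By Markov's inequality,
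$$\frac1T\sum_{t<T}\Pr(r_t>1)\le14\delta\le\frac12.$$
Lemma B.4(a) now yields $\mathcal R_T\ge\kappa^2/10$, and rescaling completes the proof. ∎

### B.2 Proof of Theorem 3.5

Fix an epoch. Put $u=u(w_t)$ and $\xi_{m,i}=\nabla\ell_{m,i}(w_t)-\nabla\mathcal L_m(w_t)$. By Lemma B.1, it suffices to find batches with $\mathcal E(e_{t,k}(w_t);u)\le C\varepsilon$ for all $k$.

*Joint.* Apply Lemma B.2 with $M$ groups and the seminorm $\mathcal E(\cdot;u)$. Sample $i$ of group $m$ is the tuple with $\xi_{m,i}$ in position $m$ and zeros elsewhere.

Given an even selection from each group, sort it by $\langle u,\xi_{m,i}\rangle$, pair neighbors, and give opposite signs within each pair. The gaps within the pairs of a group total at most $2\sigma$. So the second term of (4) is at most $2\sigma$, however the pairs are oriented.

By Lemma B.3(a), some orientation makes the first term at most $2\sigma\sqrt{\min\{d,jMB\}}/M$. Lemma B.2 therefore applies with $\beta=2B\varepsilon_{\rm joint}$. Dividing its conclusion by $B$ gives the claim.

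*Separate.* Apply Lemma B.2 to each objective alone, with the Euclidean norm. Arbitrary pairing and Lemma B.3(a) give $\beta=2B\varepsilon_{\rm sep}$. Choosing the lexicographically first order that satisfies the conclusion defines a separate rule. Finally, $\mathcal E(e;u)\le2\max_m\|e^m\|$.

*Shared.* Use a single group, consisting of the tuples $(\xi_{m,i})_m$, and the seminorm $\mathcal E(\cdot;u)$. Let $n_0=\min\{B,M+d\}$. The function $f$ of Lemma B.3 satisfies
$$f(\min\{jB,M+d\})\le f(jn_0)\le\sqrt j\,f(n_0).$$
Arbitrary pairing and Lemma B.3(b) thus give $\beta=C\sigma f(n_0)$.

If $M\ge B$, then $f(n_0)^2=B\log(2+M/B)$. If $M<B$, then $f(n_0)^2\le n_0+M\le\min\{d,B\}+2M$. Together with the trivial bound $\mathcal E\le2\sigma$, this proves the claim. ∎

*Proof of (5).* Apply Lemma B.2 to each objective with the norm $\|z\|/\sqrt{\min\{d,B\}}+|\langle u,z\rangle|$. Sorted pairing gives $\beta=4\sigma$, so the second term of (4) is at most $C\sigma/B$. After independent shuffles of the batches, the errors $e^m_{t,k}(w_t)$ are centered and independent over $m$. Their average has second moment at most $C\sigma^2\min\{d,B\}/(MB^2)$. Apply Lemma B.1. ∎

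### B.3 Proof of Theorem 3.6

By Lemma B.4, if every step satisfies its condition (i) or (ii), then $R\ge c\nu$ at all iterates. After rescaling this becomes $R\ge c\sigma\nu$. When $\varepsilon$ is a sum of two terms, we treat each term and keep the instance with the larger bound.

*Joint.* First take dimension two and give every objective the $1$-labels. By (7), condition (ii) always holds with $\nu=1/(3B)$. This gives the term $\sigma/B$, which suffices if $d\le M$.

If $d>M$, let $q=\min\{B,\lfloor(d-1)/M\rfloor\}$, so that $q\ge\min\{d,MB\}/(2M)$. Give each objective the $q$-labels in its own block of $q$ coordinates of $y$. By (7), every convex combination of batch means satisfies
$$\Big\|\sum_m\lambda_m\bar\zeta_m\Big\|^2=\sum_m\lambda_m^2\|\bar\zeta_m\|^2\ge\frac{q}{9MB^2}.$$
So condition (i) always holds with $\nu=\sqrt{q/M}/(3B)\ge c\sqrt{\min\{d,MB\}}/(MB)$.

*Separate, and the first term for shared.* Let $q=\min\{B,d-1\}$, and give all objectives the same $q$-labels. Objectives in the same team then have identical losses, so under either kind of rule they receive identical batches. Condition (i) holds with $\nu=\sqrt q/(3B)$.

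*The second term for shared.* We use a result of Litvak et al. (2005); see also Mendelson (2019, Theorem 1.1). There are absolute constants $c_0\ge1\ge c_1>0$ such that, whenever $n\ge c_0q$, some $a_1,\dots,a_n\in\{\pm1\}^q$ satisfy
$$\operatorname{conv}\{\pm a_s\}\supseteq c_1\big\{v:\|v\|_\infty\le1,\ \|v\|\le\sqrt{\log(en/q)}\big\}.$$

Take $n=\lfloor M/2\rfloor$ and $q=\min\{B,\lfloor n/c_0\rfloor\}$. If $q=0$, then $\Psi\le C$ and the preceding case suffices. Otherwise $q\ge c\min\{M,B\}$.

Let $\bar\zeta$ be any batch mean of the $q$-labels. Applying the inclusion to $v=\min\{1,\sqrt{\log(en/q)/q}\}\operatorname{sign}(\bar\zeta)$ and using (7) gives
$$\max_s|\langle a_s,\bar\zeta\rangle|\ge\nu:=\frac{c_1}{3B}\min\Big\{q,\sqrt{q\log(en/q)}\Big\}\ge\frac{c\Psi}{B}.$$

In place of (6), use the $2n$ objectives with sample losses $\nu\sin x\pm\langle a_s,\zeta_i\rangle x$, repeating one if $M$ is odd. The same normalization applies. At $w=0$, every shared batch produces both a nonpositive and a nonnegative derivative. Hence MGDA never moves, while $R(0)=\nu$. ∎

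### B.4 Proof of Theorem 3.7

For the halves formed at step $(t,k)$, define the $L$-Lipschitz function
$$D^m_{t,k}(w)=\frac1B\Big(\sum_{i\in H^{m,+}_k}\nabla\ell_{m,i}(w)-\sum_{i\in H^{m,-}_k}\nabla\ell_{m,i}(w)\Big).$$
Condition on everything before the signs of this step are drawn. Then each $D^m_{t,k}(w_{t,k})$ is $C\sigma/B$-subgaussian. So is their sum over $m$, because it is block $0$ of the signed sum divided by $B$. This sum lies in the span of $MB/2$ known vectors, so its conditional second moment is at most $C\sigma^2\min\{d,MB\}/B^2$.

Extend the batch index to all integers by $e_{t,k+K}=e_{t,k}$ and $D_{t,k+K}=-D_{t,k}$. The reordering rule then gives the identity of functions
$$e_{t+1,k}=\frac12\sum_{i=2k}^{2k+1}(e_{t,i}+D_{t,i}).$$
Fix $k$ and $t\ge J$, and let $I_j=\{2^jk,\dots,2^j(k+1)-1\}$. Iterating gives
$$e_{t,k}=2^{-J}\sum_{i\in I_J}e_{t-J,i}+\sum_{j=1}^J2^{-j}\sum_{i\in I_j}D_{t-j,i}.$$

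Any $K$ consecutive batch errors of an epoch sum to zero. Hence each of the $M$ components of the first term has norm at most $2^{-J}K\sigma\le\sigma/B$.

In the second term, the signs alternate along each residue class modulo $K$. The inner sum therefore equals $\sum_{i=0}^{K-1}c_{j,i}D_{t-j,i}$ for deterministic $c_{j,i}\in\{0,\pm1\}$, at most $2^j$ of which are nonzero. Define
$$Z=\sum_{j=1}^J\sum_{i=0}^{K-1}2^{-j}c_{j,i}\,D_{t-j,i}(w_{t-j,i}).$$
With $\Lambda_t$ as in Lemma B.1, Lipschitz continuity gives
$$\|e^m_{t,k}(w_{t,k})-Z^m\|\le\sigma/B+JL\Lambda_t.$$

The tuple $Z$ is a sum of martingale differences whose squared coefficients total at most $\sum_j2^{-j}\le1$. Conditionally on the start of epoch $t-J$, each $Z^m$ is thus $C\sigma/B$-subgaussian, and $u=u(w_{t-J})$ is fixed. The subgaussian maximal inequality and the orthogonality of martingale differences give
$$\mathbb E\,\mathcal E(Z;u)^2\le\frac{C\sigma^2}{B^2}\Big(\log M+\frac{\min\{d,MB\}}{M^2}\Big).$$
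Apply Lemma B.1 with $X_{t,k}=\mathcal E(Z;u)+2\sigma/B$. ∎

### B.5 Technical Lemmas

**Lemma B.1 (From balance to stationarity).** *Let $J\ge0$ and $t^-=\max\{t-J,0\}$. Let $\Lambda_t$ be the total length of the steps in epochs $t^-,\dots,t$. Suppose that, for all $t\ge J$ and all $k$,*
$$E_{t,k}:=\mathcal E\big(e_{t,k}(w_{t,k});u(w_{t^-})\big)\le X_{t,k}+4(J+1)L\Lambda_t,\qquad\mathbb EX_{t,k}^2\le\eta^2.$$
*If $\alpha\le1/(16LK(J+1)^2)$, then*
$$\mathcal R_T\le C\Big(\frac{\Delta}{\alpha KT}+\eta^2+\frac{\sigma^2J}T\Big).$$
*For $J=0$, the hypothesis holds whenever $\mathbb E\,\mathcal E(e_{t,k}(w_t);u(w_t))^2\le\eta^2$ for all $t,k$.*

*Proof.* The last statement holds because each $e^m_{t,k}$ is $2L$-Lipschitz.

For $t<J$, the bound on $E_{t,k}$ holds with $X_{t,k}=2\sigma$. Let $P=\sum\|p_{t,k}\|^2$ and $Y=\sum X_{t,k}^2$, where all sums run over $t<T$ and $k<K$. Each $\Lambda_t$ involves at most $(J+1)K$ steps, and each step enters at most $J+1$ of the $\Lambda_t$. By Cauchy–Schwarz,
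$$\sum\big(4(J+1)L\Lambda_t\big)^2\le16(J+1)^4L^2\alpha^2K^2P\le P/16.\tag{8}$$
Hence $\sum E_{t,k}^2\le2Y+P/8$.

The average of the batch gradients belongs to their convex hull, so
$$\langle\nabla\bar{\mathcal L}(w_{t,k}),p_{t,k}\rangle\ge\|p_{t,k}\|^2-E_{t,k}\|p_{t,k}\|\ge\tfrac34\|p_{t,k}\|^2-E_{t,k}^2.$$
Smoothness and $\alpha L\le1/2$ give
$$\bar{\mathcal L}(w_{t,k+1})\le\bar{\mathcal L}(w_{t,k})-\tfrac\alpha2\|p_{t,k}\|^2+\alpha E_{t,k}^2.$$
Summing yields $P\le2\Delta/\alpha+4Y+P/4$, and so $P\le3\Delta/\alpha+6Y$.

For $u=u(w_{t^-})$, equation (3) and smoothness give
$$\|p_{t,k}\|\ge\langle u,p_{t,k}\rangle\ge\min_m\langle u,\nabla\mathcal L_m(w_{t,k})\rangle-E_{t,k}\ge R(w_{t^-})-L\Lambda_t-E_{t,k}.$$
The function $R$ is a minimum of $L$-Lipschitz functions, so it is $L$-Lipschitz. Therefore $R(w_t)\le\|p_{t,k}\|+E_{t,k}+2L\Lambda_t$. Squaring, summing and using (8), we obtain
$$K\sum_{t<T}R(w_t)^2\le C(P+Y)\le C(\Delta/\alpha+Y).$$
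Finally, $\mathbb EY\le KT\eta^2+4KJ\sigma^2$. ∎

**Lemma B.2 (From signs to batches).** *Consider several groups of $KB$ vectors, each group summing to zero, in a finite-dimensional space with a seminorm $\|\cdot\|_*$. Suppose that the following holds for every integer $j\ge2$. Whenever an even number, at most $jB$, of vectors is selected from each group, they admit signs that sum to zero in every group and whose total signed sum has seminorm at most $\beta\sqrt j$.*

*Then each group splits into $K$ batches of size $B$ so that, for every $k$, the sum over the $k$-th batches of all groups has seminorm at most $C\beta$.*

*Proof.* We split recursively. Consider a node holding $jB$ vectors from each group, with $j\ge2$ and total sum $Z$. Put $j_1=\lfloor j/2\rfloor$.

Take weights in $[0,1]\cap2^{-s}\mathbb Z$, with $s\ge1$, that sum to $j_1B$ in each group. In every group, an even number of weights are odd multiples of $2^{-s}$. Add $\pm2^{-s}$ to these weights, using the assumed signs. This preserves the group sums, puts the weights in $[0,1]\cap2^{-s+1}\mathbb Z$, and changes the weighted sum by at most $2^{-s}\beta\sqrt j$. Repeating gives weights in $\{0,1\}$, with total change at most $\beta\sqrt j$.

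Such dyadic weights approximate the constant weight $j_1/j$ arbitrarily well, and there are only finitely many subsets. So some choice of $j_1B$ vectors per group has a sum $Z_1$ with $\|Z_1-(j_1/j)Z\|_*\le\beta\sqrt j$. Its complement satisfies the corresponding bound.

Each of the two children, with size parameter $j'\in[j/3,2j/3]$ and sum $Z'$, therefore satisfies
$$\|Z'/j'-Z/j\|_*\le3\beta/\sqrt j.$$
The root has $Z=0$. Along any path to a leaf, these bounds are dominated by a geometric series and total at most $C\beta$. ∎

**Lemma B.3 (Signs).** *Let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $1$, and let $a_1,\dots,a_n\in[-1,1]^M$. Put $f(s)=\sqrt{s\log(2+M/s)}$, an increasing function.*

*(a) Some signs give $\|\sum\pm v_i\|\le\sqrt{\min\{n,d\}}$.*

*(b) Some signs give $\|\sum\pm v_i\|+\|\sum\pm a_i\|_\infty\le Cf(\min\{n,M+d\})$, with the same signs in both sums.*

*Proof.* Both arguments are standard.

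(a) A vertex of $\{x\in[-1,1]^n:\sum x_iv_i=0\}$ has at most $\min\{n,d\}$ fractional coordinates. Round them independently and without bias. The expected squared norm is at most their number.

(b) Imposing also $\sum x_ia_i=0$ leaves $s\le\min\{n,M+d\}$ fractional coordinates. On these coordinates, consider
$$Q=\Big\{z\in\mathbb R^s:\Big\|\sum z_iv_i\Big\|\le2\sqrt s,\ \Big\|\sum z_ia_i\Big\|_\infty\le2f(s)\Big\}.$$
By Markov's inequality, the first constraint has standard Gaussian measure at least $3/4$. Each of the $M$ slabs has measure at least $1-(2+M/s)^{-2}$. By the Šidák–Khatri inequality, $Q$ has measure at least the product of these numbers, which is at least $\frac34e^{-s/4}\ge e^{-s}$.

For any symmetric convex set $Q$ of Gaussian measure at least $e^{-s}$ and any $x\in[-1,1]^s$, some point of $(x+CQ)\cap[-1,1]^s$ has at least half its coordinates equal to $\pm1$ (Reis & Rothvoss, 2023, Theorem 6). Iterate this on the remaining fractional coordinates. Since $f(2^{-i}s)\le2^{-i/2}\sqrt{i+1}\,f(s)$, the total cost is at most $Cf(s)$. ∎

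**Lemma B.4 (The trap).** *Run MGDA on (6) with step sizes $\alpha\le1/4$. At a given step, let $\bar\zeta_m$ be the mean label in the batch of objective $m$. Consider the conditions*

*(i) within each team, every convex combination of the $\bar\zeta_m$ has norm at least $\nu$;*

*(ii) $d=2$ and $|\bar\zeta_m|\ge\nu$ for every $m$.*

*Then the following hold.*

*(a) $R\ge\kappa/\sqrt5$ on the tube $\{r\le1\}$.*

*(b) At every point and for all batches, $\|p\|\le\sqrt2\kappa$.*

*(c) Suppose that $r\ge1/2$, and that $r\le1$ or $d=2$. Under (i), the step decreases $r$ by at least $3\alpha\kappa/4$. Under (ii), it does not increase $r$.*

*In particular, if every step satisfies (i) or (ii), the iterates never leave the tube.*

*Proof.* (a) On the tube, $\psi=2y_1$. The unit vector $(-2,1,0,\dots,0)/\sqrt5$ is orthogonal to $\nabla(x+2y_1)$. Its inner product with each $\nabla\mathcal L_m$ is therefore $\kappa(2+\partial_{y_1}V)/\sqrt5\ge\kappa/\sqrt5$.

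(b) The supports of $\tau_1$ and $\tau_2$ are disjoint. So at every point there is a team whose $\tau$ vanishes near $x+V(y)$. Since $|\psi-V|\le6$, the same team has $h'(x+\psi(y))=0$. All of its sample gradients equal $\kappa a$, where $a=(-1,\nabla V)$. The convex hull in (2) contains $\kappa a$, which proves (b).

(c) Now $a=(-1,\omega)$. Let $j$ be the other team. Its batch gradients are $\kappa a+\kappa b+A\bar\zeta_m$, where
$$b=h_j'(x+\psi)\,(1,\nabla\psi),\qquad A\zeta=\tau_j'\,\langle\zeta,\omega\rangle\,(1,\omega)+\frac{\tau_j}{r}\big(0,\zeta-\langle\zeta,\omega\rangle\omega\big),$$
and $\tau_j,\tau_j'$ are evaluated at $x+r$. We have $\|b\|\le C_1$, and $A\zeta$ is orthogonal to $a$ for every $\zeta$.

If $b=0$, the hull lies in $\kappa a+a^\perp$ and contains $\kappa a$. Then $p=\kappa a$, and $r$ decreases by $\alpha\kappa$.

Assume from now on that $b\ne0$. Since $|\psi-V|\le6$, we have $\tau_j'=1$ and $\tau_j\ge1$. The two terms of $A\zeta$ are orthogonal, and the second vanishes when $d=2$. Under either hypothesis of (c), it follows that $\|A\zeta\|\ge\|\zeta\|$.

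Suppose first that team $j$ satisfies (i). Write $p=\kappa a+\mu z$, where $\mu\in[0,1]$, $z=\kappa b+A\zeta$, and $\zeta$ is a convex combination of that team's batch means. Then $\|z\|\ge\nu-C_1\kappa=6C_1\kappa$. The optimality condition $\langle p,\kappa a-p\rangle\ge0$ gives
$$\mu^2\|z\|^2\le-\mu\kappa\langle a,z\rangle=-\mu\kappa^2\langle a,b\rangle\le\sqrt2\,\mu C_1\kappa^2.$$
Hence $\|p-\kappa a\|=\mu\|z\|\le\sqrt2\kappa/6<\kappa/4$. The new radius is at most
$$\|y-\alpha\kappa\omega\|+\alpha\kappa/4=r-3\alpha\kappa/4.$$

It remains to treat (ii) when team $j$ violates (i). Its batch means then have both signs. The hull therefore contains $\kappa a+\kappa b+sn$ for all $|s|\le\nu$, where $n=(1,\omega)$.

The vectors $a,n$ form an orthogonal basis of the plane. Write $b=b_aa+b_nn$, so that $|b_n|\le C_1$. Taking $s=-\kappa b_n$ shows that the hull contains $\kappa(1+b_a)a$. Thus the hull contains its own orthogonal projection onto $\mathbb Ra$, namely the segment from $\kappa a$ to $\kappa(1+b_a)a$. Its shortest vector is the shortest vector of this segment, which is $\gamma\kappa a$ for some $\gamma\in[0,1]$. The new radius is $r-\alpha\gamma\kappa\le r$. This proves (c).

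Finally, by (b), a step from $r<1/2$ has length at most $\sqrt2/4$ and ends inside the tube. By (c), so does a step from $1/2\le r\le1$. ∎
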